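\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\opint}{int}

\title{Recurrent Sets and Regions of Attraction\\ via a Single Limit Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Shen, Bichuch, and Mallada that a nonempty compact set with no $\omega$-limit point on its boundary is recurrent exactly when it lies in the region of attraction (ROA) of the $\omega$-limit points that it contains. Their proof first traps each trajectory in the set, then applies the convergence theorem for bounded trajectories, and treats the converse separately. We show that one convergent subsequence gives both implications. The proof takes a few lines and uses only the Bolzano--Weierstrass theorem. It removes the boundary hypothesis from the implication that certifies attraction, holds unchanged in discrete time, and avoids a step of the original converse that can fail when the union of the limit sets is not closed.
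\end{abstract}

\section{Introduction}\label{sec:intro}
Inner estimates of a region of attraction (ROA) are traditionally built from sets that trajectories cannot leave \cite{Khalil}. Shen, Bichuch, and Mallada \cite{SBM} showed that one may work instead with \emph{recurrent} sets, to which trajectories need only keep returning. Their main theorem \cite[Thm.~2]{SBM} identifies recurrence with containment in an ROA, and its single-equilibrium case \cite[Cor.~2]{SBM} is the basis of their learning algorithms. This note gives a simpler proof of that theorem.

\subsubsection{Related Work}
The relevant literature consists of the original proof, later uses of recurrence, and the classical theory of weak attraction.

\noindent\textit{The Original Proof:}
The only earlier proof of the theorem that we know is the one in \cite{SBM}. It has three parts. First, a trapping lemma shows that a trajectory starting in the recurrent set eventually stays there. This is done by constructing an infinite sequence of boundary crossings and extracting a limit point from it. Second, the theorem that a bounded trajectory approaches its limit set is imported from \cite{Khalil}. Third, the converse is obtained by placing a uniform neighborhood of the limit points inside the set.

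\noindent\textit{Later Uses of Recurrence:}
The approach is developed further in Shen's dissertation \cite{Shen}. Siegelmann, Paganini, and Mallada \cite{SPM} derive stability from Lyapunov functions whose sublevel sets are recurrent with bounded return times. In the proof of \cite[Thm.~2]{SPM}, they bound a trajectory and then intersect its limit set with the recurrent set. We use the same intersection, without first bounding the trajectory.

\noindent\textit{Weak Attraction:}
The ROA of \cite{SBM} is defined by a lower limit, so it is a region of \emph{weak} attraction in the sense of Bhatia \cite{Bhatia}. It is classical that a point is weakly attracted to a compact set exactly when its limit set meets that set \cite[Ch.~V]{BS}. Our subsequence step is this elementary observation, which we prove where it is used. What we add is that, applied to the candidate recurrent set itself, it replaces all three parts of the original proof.

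\subsubsection{Contributions}
The theorem is due to \cite{SBM}. The contributions of this note are the following:
\begin{itemize}
\item We prove both implications from one limit point, with no auxiliary lemma and no result from stability theory.
\item We show that the forward implication needs no boundary hypothesis, and that the equivalence holds in discrete time, where the trapping lemma is false.
\item We shorten the argument that sampling detects a set that is not contained in the ROA.
\item We give a system that meets every hypothesis of the theorem but has no uniform neighborhood of the kind used in the original converse.
\end{itemize}

\subsubsection{Organization}
Section~\ref{sec:formulation} fixes the setting. Section~\ref{sec:recurrent} proves the main result, Theorem~\ref{thm:main}, which depends on nothing stated after it. Section~\ref{sec:learning} applies it to sampled trajectories, Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusions} closes the note.

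\section{Problem Formulation}\label{sec:formulation}
As in \cite{SBM}, let $f:\mathbb{R}^d\to\mathbb{R}^d$ be of class $C^1$ and globally Lipschitz, and let $\phi$ be the flow of
\begin{equation}\label{eq:system}
\dot x=f(x).
\end{equation}
We write $\norm{\cdot}$ for the Euclidean norm and put $d(x,S):=\inf_{y\in S}\norm{x-y}$.

\begin{definition}[$\omega$-limit Set]\label{def:omega}
A point $y$ belongs to $\Omega(x_0)$ if $\phi(t_n,x_0)\to y$ for some times $t_n\to\infty$. We set $\Omega(f):=\bigcup_{x_0\in\mathbb{R}^d}\Omega(x_0)$.
\end{definition}

\subsection{Region of Attraction}
We keep the notion of attraction of \cite[Def.~2]{SBM}.

\begin{definition}[Region of Attraction]\label{def:roa}
The ROA of a set $S\subseteq\Omega(f)$ is
\[
\A(S):=\Big\{x_0\in\mathbb{R}^d:\ \liminf_{t\to\infty}d(\phi(t,x_0),S)=0\Big\}.
\]
For a single point we write $\A(x^*):=\A(\{x^*\})$.
\end{definition}

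In \cite{SBM} this formula is stated for invariant $S$, and the distance is written as a minimum. The set $S$ of the main theorem is invariant (Remark~\ref{rem:statement}). It need not be closed (Section~\ref{sec:gap}), which is why we use an infimum.

The next assumption is needed only in the corollaries.

\begin{assumption}\label{as:stable}
The point $x^*$ is an asymptotically stable equilibrium of \eqref{eq:system}.
\end{assumption}

\section{Recurrent Sets}\label{sec:recurrent}
We recall the central notion of \cite{SBM} and go directly to the theorem.

\begin{definition}[Recurrent Set]\label{def:recurrent}
A set $\R\subseteq\mathbb{R}^d$ is recurrent if, for each $x_0\in\R$, there are arbitrarily large times $t$ with $\phi(t,x_0)\in\R$.
\end{definition}

\begin{theorem}[{\cite[Thm.~2]{SBM}}]\label{thm:main}
Let $\R\subset\mathbb{R}^d$ be nonempty and compact, put $S:=\Omega(f)\cap\R$, and suppose that
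\begin{equation}\label{eq:boundary}
\partial\R\cap\Omega(f)=\emptyset.
\end{equation}
Then
\[
\R\text{ is recurrent}\iff S\neq\emptyset\ \text{ and }\ \R\subseteq\A(S).
\]
\end{theorem}

\begin{proof}
Assume either side and fix any $x_0\in\R$. Since $S\subseteq\R$, in both cases there are times $t_n\to\infty$ for which $x_n:=\phi(t_n,x_0)$ satisfies $d(x_n,\R)\to0$. As $\R$ is compact, we may pass to a subsequence so that $x_n\to y\in\R$. By Definition~\ref{def:omega}, $y\in S$.

\noindent($\Longrightarrow$): We have $S\neq\emptyset$ and $d(x_n,S)\le\norm{x_n-y}\to0$, so $x_0\in\A(S)$.

\noindent($\Longleftarrow$): By \eqref{eq:boundary}, $y\in\opint\R$, so $\phi(t_n,x_0)\in\R$ for all large $n$.
\end{proof}

\begin{remark}[What the Proof Uses]\label{rem:uses}
Condition \eqref{eq:boundary} enters only in the last line, so ($\Longrightarrow$) holds for every nonempty compact set. No property of the flow is used, not even continuity. The same proof therefore applies to the iterates of an arbitrary map of $\mathbb{R}^d$ into itself, with integer times in Definitions~\ref{def:omega}--\ref{def:recurrent}.
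\end{remark}

\begin{remark}[Agreement with the Original Statement]\label{rem:statement}
Nonemptiness of $\R$ is implicit in \cite{SBM}, since the empty set is vacuously recurrent. Invariance of $S$, which the notation $\A(S)$ presupposes there, follows from \eqref{eq:boundary}. Indeed, if $\phi(t_n,x)\to y\in S$, then $\phi(t_n+s,x)\to\phi(s,y)$ for each $s\in\mathbb{R}$. The orbit of $y$ thus lies in $\Omega(f)$, so it cannot meet $\partial\R$ and stays in $\R$.
\end{remark}

The case of one equilibrium gives \cite[Cor.~2]{SBM}, now with no boundary hypothesis in the direction that certifies attraction.

\begin{corollary}\label{cor:equilibrium}
Under Assumption~\ref{as:stable}, let $\R$ be compact with $\Omega(f)\cap\R=\{x^*\}$. If $\R$ is recurrent, then $\R\subseteq\A(x^*)$ and every trajectory from $\R$ converges to $x^*$. Conversely, if $x^*\in\opint\R$ and $\R\subseteq\A(x^*)$, then $\R$ is recurrent.
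\end{corollary}

\begin{proof}
Here $S=\{x^*\}$, and \eqref{eq:boundary} says that $x^*\in\opint\R$. Theorem~\ref{thm:main} and Remark~\ref{rem:uses} give everything except convergence, which follows in the usual way. Given $\varepsilon>0$, stability provides $\delta>0$ such that a trajectory that comes within $\delta$ of $x^*$ remains within $\varepsilon$ of it afterwards. Every trajectory from $\A(x^*)$ comes within $\delta$ of $x^*$.
\end{proof}

The proof in \cite{SBM} yields two facts beyond the statement of the theorem: trajectories eventually stay in $\R$, and their distance to $S$ tends to zero. Neither is needed above. For completeness, we recover both at once, by the separation argument commonly used to show that compact limit sets are connected.

\begin{theorem}\label{thm:limit}
In the setting of Theorem~\ref{thm:main}, let $\R$ be recurrent and $x_0\in\R$. Then $\phi(t,x_0)\in\R$ for all large $t$, and $d(\phi(t,x_0),S)\to0$. Hence Theorem~\ref{thm:main} also holds with $\lim$ in place of $\liminf$ in Definition~\ref{def:roa}.
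\end{theorem}

\begin{proof}
For $\varepsilon>0$, let $U:=\{x\in\opint\R: d(x,S)<\varepsilon\}$. By \eqref{eq:boundary}, the compact set $\R\setminus U$ contains no point of $\Omega(f)$, so the trajectory avoids it from some time $T$ on. The connected set $\phi([T,\infty),x_0)$ then lies in one of the disjoint open sets $U$ and $\mathbb{R}^d\setminus\R$. Recurrence excludes the second. As $\varepsilon$ is arbitrary, both facts follow. Finally, replacing $\liminf$ by $\lim$ only strengthens the hypothesis of ($\Longleftarrow$).
\end{proof}

\section{Learning Recurrent Sets}\label{sec:learning}
The $\tau$-recurrent and $k$-recurrent sets of \cite{SBM} are recurrent sets with a bound on the time between visits, so Corollary~\ref{cor:equilibrium} applies to them. We now show that it also justifies testing a set by sampling.

Fix a sampling period $\tau_s>0$ and an integer $k\ge1$. Following \cite{SBM}, call $p\in\R$ a \emph{counter-example} if $\phi(n\tau_s,p)\notin\R$ for all $n=1,\dots,k$. In \cite[Lemmas~2--4]{SBM}, a second boundary-crossing argument and a Lipschitz estimate show that sampling finds a counter-example whenever $\opint\R\not\subseteq\A(x^*)$. Both can be omitted, and $\opint\R$ can be replaced by $\R$.

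\begin{corollary}\label{cor:sampling}
Under Assumption~\ref{as:stable}, let $\R$ be compact and equal to the closure of its interior, with $\Omega(f)\cap\R=\{x^*\}$. If $\R\not\subseteq\A(x^*)$, then the set of counter-examples has positive volume. Independent uniform samples from $\R$ therefore find one almost surely.
\end{corollary}

\begin{proof}
If there were no counter-example, each point of $\R$ would return to $\R$ after a time of at least $\tau_s$. Iterating would show that $\R$ is recurrent, contrary to Corollary~\ref{cor:equilibrium}. So $\R$ meets
\[
W:=\{p\in\mathbb{R}^d:\ \phi(n\tau_s,p)\notin\R,\ n=1,\dots,k\},
\]
which is open by continuity of the flow. Since $\opint\R$ is dense in $\R$, the set $W\cap\opint\R$ is a nonempty open set of counter-examples. Each sample hits it with the same probability $\rho>0$, and $m$ samples all miss it with probability $(1-\rho)^m\to0$.
\end{proof}

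The condition on the interior holds for closed balls and polytopes of full dimension, and for their finite unions.

\section{Examples}\label{sec:examples}
Three examples delimit the theorem and compare the two proofs.

\subsection{The converse needs a boundary hypothesis}
For $\dot x=-x$ on the line, take $\R=\{0\}\cup[1,2]$. Then $S=\{0\}$ and $\R\subseteq\A(S)$, but the trajectory from $1$ never returns to $\R$. Thus \eqref{eq:boundary} cannot be dropped from ($\Longleftarrow$).

\subsection{Trapping fails in discrete time}
For $x_{n+1}=-\sqrt[3]{x_n}$ on the line, the union of the limit sets is $\{-1,0,1\}$. The interval $\R=[1/2,2]$ satisfies \eqref{eq:boundary}. A trajectory from $\R$ lies in $\R$ at every even step and outside it at every odd step. So $\R$ is recurrent but traps no trajectory. The proof of Theorem~\ref{thm:main} still applies, whereas the discrete analogues of \cite[Lemma~1]{SBM} and Theorem~\ref{thm:limit} are false.

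\subsection{A uniform neighborhood need not exist}\label{sec:gap}
The converse in \cite{SBM} infers from $S\subseteq\opint\R$ that
\begin{equation}\label{eq:zeta}
\{x: d(x,S)<\zeta\}\subseteq\opint\R\quad\text{for some }\zeta>0.
\end{equation}
This is correct when $S$ is closed, and in particular for a single equilibrium. We show that it can fail in general.

In the plane, let $e=(1,0)$ and $L=\{(s,0):s\ge1\}$, and let $J$ be the counterclockwise rotation by $\pi/2$. With $u_+:=\max\{u,0\}$, put
\[
f(x)=\frac{d(x,L)^2\,Jx-(\norm{x}-1)_+^2\,x}{1+\norm{x}^2}.
\]
Since $d(x,L)^2=x_2^2+(1-x_1)_+^2$, the field is $C^1$. At infinity the numerator is $O(\norm{x}^3)$ and its derivative is $O(\norm{x}^2)$. Hence $Df$ is bounded and $f$ is globally Lipschitz. In polar coordinates,
\[
\dot r=-\frac{r\,(r-1)_+^2}{1+r^2},\qquad
\dot\theta=\frac{d(x,L)^2}{1+r^2}.
\]

The origin is an equilibrium, and each circle with $0<r<1$ is a periodic orbit. If $r(0)\ge1$, then $r(t)\ge1$ and $r(t)\to1$. The ray $L$ is invariant in both time directions, and trajectories on it tend to $e$. Any other trajectory with $r(0)\ge1$ never meets $L$, so its angle increases within $(0,2\pi)$ and has a limit. It therefore converges to a point of the unit circle. This point must be an equilibrium, so it is $e$. Consequently,
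\[
\Omega(f)=\{x:\norm{x}<1\}\cup\{e\}.
\]

Now take $\R=\{x:\norm{x-e}\le2\}$. Then $S=\Omega(f)\subseteq\opint\R$, so \eqref{eq:boundary} holds. Every trajectory stays in $S$ or tends to $e$, so $\R\subseteq\A(S)$. However, $-e\in\partial\R$ and $d(-e,S)=0$, so \eqref{eq:zeta} fails. The proof of Theorem~\ref{thm:main} covers this system because it needs a neighborhood of only one point of $S$.

\section{Conclusions and Future Work}\label{sec:conclusions}
Recurrence and attraction each force a trajectory to have a limit point in the compact set under study. That point witnesses attraction and, when it is interior, also recurrence. This proves the main theorem of \cite{SBM} in full. The bounds on return times and on the number of updates in \cite{SBM} are separate results, which we have not treated. A natural next question is how to check the hypothesis $\Omega(f)\cap\R=\{x^*\}$ from trajectory data.

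\end{document}
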